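# Optimal Termwise Complexity of Newton-Type Methods under a Hermitian and Non-Hermitian Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract:** The convergence theory of the Newton–HSS method gives the two parts of the Jacobian separate Lipschitz constants and then uses only their sum. We show that the parts can be paid for separately when the map itself is split. Let $F=F_1+F_2$ on $\mathbb R^n$, where the terms are monotone, can be evaluated separately, and have Lipschitz Jacobians with known constants $L_1,L_2$. Let $F_1'$ be Hermitian. Given a point within distance $R$ of a zero, one Newton-type method reaches residual $\varepsilon$ with $O(1+(L_1R^2/\varepsilon)^{2/7})$ evaluations of $(F_1,F_1')$ and $O(1+(L_2R^2/\varepsilon)^{2/5})$ evaluations of $(F_2,F_2')$. For deterministic methods in high dimension, neither count can be lowered, even if the other term is absent. The theorem covers any fixed number of monotone terms, a different order of smoothness for each, and monotone inclusions, with no logarithmic factors. It fails if only the sum is assumed monotone.

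**Keywords:** Newton–HSS method; systems of nonlinear equations; monotone operators; splitting; oracle complexity

## 1. Introduction

Consider a system
$$F(x)=0 \tag{1}$$
whose Jacobian is positive definite but not Hermitian. The Newton–HSS method (NHSS) of Bai and Guo [1] sets $x_{k+1}=x_k+d_k$, where
$$\|F(x_k)+F'(x_k)d_k\|\le\eta\|F(x_k)\|,\qquad 0<\eta<1. \tag{2}$$
The step $d_k$ is computed by the HSS iteration, which alternates between the Hermitian and skew-Hermitian parts of $F'(x_k)$. That iteration converges for every positive definite matrix and every positive shift [2].

Guo and Duff [3] gave a Kantorovich-type analysis of NHSS, which Argyros, George, Godavarma and Magreñán [4] revised and extended. Let $\|F(x_0)\|\le\delta$ and $\|F'(x_0)^{-1}\|\le\gamma$, and let $L_h,L_s$ be Lipschitz constants of the two parts of $F'$. The criteria in [3,4] require $\delta\gamma^2(L_h+L_s)$ to be small, and [4] identifies the resulting small convergence domain as the main difficulty. This leaves two questions.

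(i) How much work is needed when the starting point is far outside that domain?

(ii) Can a splitting reduce the nonlinear work? In NHSS it acts only on the linear systems. Both parts are evaluated equally often, and their constants are added.

We answer both questions when $F$ is given as a sum $F_1+F_2$ of monotone maps and $F_1'$ is Hermitian. We do not require $F_2'$ to be skew-Hermitian, since that would force $F_2$ to be affine. The answer is that **each term needs only as many evaluations as it would need alone**, up to a constant factor.

The cost of one term alone is known. Suppose that derivatives of $F$ up to order $p-1$ are available and the last one is Lipschitz. The case $p=2$ is that of Newton's method.

- For convex minimization, the optimal exponent of $1/\varepsilon$ is $2/(3p+1)$. See Monteiro and Svaiter [5], the lower bounds in [6], and the methods without logarithmic loss in [7,8].
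- For general monotone maps, the optimal exponent is $2/(3p-1)$. A lower bound was given in [9], and the exponent was attained in 2026 in [10–12].

For $p=2$, applying [10–12] to $F_1+F_2$ charges both terms at the rate $((L_1+L_2)R^2/\varepsilon)^{2/5}$.

The closest results for sums are of two kinds. For first-order methods, a convex gradient plus a monotone map was treated in [13], and separate optimal counts were obtained by sliding in [14,15]. See also [16] for a linear skew part. For higher-order methods, nearly optimal separate counts were obtained in [17] when *all* terms are convex gradients.

To our knowledge, the mixed case had not been settled beyond first order. Its difficulty is that the two optimal rates come from different mechanisms, Nesterov's momentum and Halpern's anchoring. We run both in one iteration, with one energy inequality. Each step is again a problem of the original form, in which all terms have become cheaper by the same factor. This allows an induction on the number of terms.

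Section 2 states the main theorem and analyzes this iteration. Section 3 carries out the induction. Section 4 contains the consequence for NHSS, the lower bounds, and examples. Section 5 concludes.

## 2. Convergence Analysis

We use the Euclidean norm on $\mathbb R^n$, and identify $\mathbb C^n$ with $\mathbb R^{2n}$. A possibly set-valued map $G$ is *$\nu$-strongly monotone* if
$$\langle v-v',x-x'\rangle\ge\nu\|x-x'\|^2\qquad\text{for } v\in G(x),\ v'\in G(x').$$
It is *monotone* if this holds with $\nu=0$. We study
$$0\in F(x):=M(x)+F_1(x)+\dots+F_m(x) \tag{3}$$
under the following conditions $(\mathcal A)$.

$(\mathcal A_1)$ The operator $M$ is maximal monotone and known. It may be zero, a positive definite matrix, or the normal cone of a closed convex set.

$(\mathcal A_2)$ Each $F_i:\mathbb R^n\to\mathbb R^n$ is monotone, and $D^{p_i-1}F_i$ is $L_i$-Lipschitz on $\mathbb R^n$. The constants $L_i$ and the integers $1\le p_i\le p$ are known.

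$(\mathcal A_3)$ Certain terms, called *Hermitian*, are known to be gradients of convex functions.

A monotone $C^1$ map is such a gradient exactly when its Jacobian is Hermitian. Put
$$\kappa_i=\frac{2}{3p_i+1}\ \text{ if $F_i$ is Hermitian},\qquad \kappa_i=\frac2{3p_i-1}\ \text{ otherwise}. \tag{4}$$
Then $\kappa_i\le1$ and $p_i\kappa_i\ge1/2$.

A *call* of $F_i$ at $w$ returns $F_i(w),\dots,D^{p_i-1}F_i(w)$. It determines the Taylor polynomial $T_{i,w}$ of degree $p_i-1$ and the *model*
$$\widehat F_{i,w}(x)=\begin{cases}T_{i,w}(x),&p_i\le2,\\[2pt] T_{i,w}(x)+\dfrac{L_i}{(p_i-1)!}\|x-w\|^{p_i-1}(x-w),&p_i\ge3.\end{cases}$$
The regularization follows Nesterov [18]. A *model problem* asks for a point $x$ and an element of
$$\lambda_0M(x)+\sum_i\lambda_i\widehat F_{i,w_i}(x)+\nu x+c,\qquad \lambda_0,\lambda_i,\nu>0,\quad c\in\mathbb R^n, \tag{5}$$
whose norm is at most a given positive tolerance. It requires no calls. If all $p_i\le2$ and $M$ is affine, it is one positive definite linear system, which HSS solves to that tolerance.

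Throughout, $K$ denotes constants that depend only on $p$.

**Theorem 1.** *Assume $(\mathcal A)$ with $m\ge1$. Let $w\in\mathbb R^n$ and $R,\varepsilon>0$ be given, and suppose that (3) has a solution within distance $R$ of $w$. Then Algorithm SOLVE of Section 3 returns $x$ and $v\in F(x)$ with $\|v\|\le\varepsilon$. Simultaneously for all $i$, it calls $F_i$ at most*
$$C_m\left(1+\Big(\frac{L_iR^{p_i}}{\varepsilon}\Big)^{\kappa_i}\right) \tag{6}$$
*times, where $C_m=K^m$. The number of model problems is at most the total number of calls.*

**Remark 1.** The bound for $F_i$ does not involve $n$, $M$, or the Lipschitz constants of the other terms. For $p_i\ge2$, no bound on $\|F_i'\|$ is needed.

We use two standard facts [19]. Adding a continuous, everywhere defined monotone map preserves maximal monotonicity. A maximal, $\nu$-strongly monotone $G$ with $\nu>0$ has a unique zero $\bar x$. By strong monotonicity,
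$$\|x-\bar x\|\le\|v\|/\nu\qquad\text{for } v\in G(x). \tag{7}$$

**Lemma 1.** *The following assertions hold.*

*(i) The model $\widehat F_{i,w}$ is monotone, and $\|F_i(x)-\widehat F_{i,w}(x)\|\le L_i\|x-w\|^{p_i}$.*

*(ii) Let $G$ be maximal monotone with a zero $\bar x$. Let $J_\nu$ be the zero of $G+\nu(\cdot-w)$, and put $\rho(\nu)=\|J_\nu-w\|$. Then $\rho(\nu)\le\|w-\bar x\|$, and $\nu\rho(\nu)$ is nondecreasing in $\nu>0$.*

**Proof.** (i) For $p_i\le2$ this is immediate. Let $p_i\ge3$ and $d=x-w$. Taylor's theorem gives
$$\|T_{i,w}'(x)-F_i'(x)\|\le \frac{L_i\|d\|^{p_i-1}}{(p_i-1)!}.$$
The Jacobian of $\|d\|^{p_i-1}d$ is symmetric and at least $\|d\|^{p_i-1}I$, so the model is monotone. The error bound follows from Taylor's theorem and $1/p_i!+1/(p_i-1)!\le1$.

(ii) We have $v_\nu:=\nu(w-J_\nu)\in G(J_\nu)$. Hence $\langle w-J_\nu,J_\nu-\bar x\rangle\ge0$, which gives the first claim. For $\nu>\nu'$, monotonicity and the Cauchy–Schwarz inequality give
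$$0\le\Big\langle v_\nu-v_{\nu'},\frac{v_{\nu'}}{\nu'}-\frac{v_\nu}{\nu}\Big\rangle\le\big(\|v_\nu\|-\|v_{\nu'}\|\big)\Big(\frac{\|v_{\nu'}\|}{\nu'}-\frac{\|v_\nu\|}{\nu}\Big).$$
The right side would be negative if $\|v_\nu\|<\|v_{\nu'}\|$. □

We now describe the main iteration. Let $G=\nabla f+B$, where $f$ is convex and $C^1$, and $B$ is maximal and $1$-strongly monotone. For an integer $N\ge1$, define
$$A_k=36\Big(\frac kN\Big)^{p+1},\quad a_k=A_k-A_{k-1},\quad \tau_k=\frac{a_k}{A_k},\quad s_k=\frac{\tau_kR}{\sqrt N}. \tag{8}$$

**Algorithm INERTIA$(G,w,R,N)$**

- *Step 1:* Set $x_0=z_0=w$ and $b_0=0$.
- *Step 2:* For $k=1,\dots,N$:
  1. Set $\tilde x_k=(1-\tau_k)x_{k-1}+\tau_kz_{k-1}$ and
  $$G_k(x)=x-\tilde x_k+a_k\tau_k\nabla f(x)+a_kB(x)-a_k(1-\tau_k)b_{k-1}. \tag{9}$$
  2. Find $x_k$ and $u_k\in G_k(x_k)$ with $\|u_k\|\le s_k$.
  3. Evaluate $g_k=\nabla f(x_k)$. Recover from (9) the element $b_k\in B(x_k)$ that produces $u_k$.
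  4. Set $z_k=z_{k-1}-a_kg_k-(A_kb_k-A_{k-1}b_{k-1})$.
- *Step 3:* Return $x_N$.

In (9), the Hermitian part carries an extra factor $\tau_k$. This factor produces the two different exponents in (4).

**Lemma 2.** *Let $\bar x$ be the zero of $G$, and suppose that $\|w-\bar x\|\le R$. Let $\Delta_k$ be the distance from $\tilde x_k$ to the zero of $G_k$. Then*
$$\|x_N-\bar x\|\le\frac R6,\qquad \sum_{k=1}^N\frac{\Delta_k^2}{s_k^2}\le6N. \tag{10}$$

**Proof.** Translate so that $\bar x=0$. Subtracting a constant vector from $\nabla f$ and adding it to $B$ changes neither $G_k$ nor $z_k$. Here $b_0$ plays no role, because $A_0=0$ and $\tau_1=1$. We may therefore assume
$$\nabla f(0)=0,\qquad f(0)=0,\qquad 0\in B(0).$$
Put
$$W_k=f(x_k)+\langle b_k,x_k\rangle,\qquad y_k=\frac{A_kx_k-A_{k-1}x_{k-1}}{a_k}.$$
Then $W_k\ge\|x_k\|^2$ for $k\ge1$. Since $\tau_kA_k=a_k$ and $\tau_kA_{k-1}=a_k(1-\tau_k)$, we have
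$$x_k-\tilde x_k=\tau_k(y_k-z_{k-1}),\qquad u_k=\tau_k(y_k-z_k). \tag{11}$$

By convexity,
$$\begin{aligned}a_k\langle g_k,y_k\rangle&=a_k\langle g_k,x_k\rangle+A_{k-1}\langle g_k,x_k-x_{k-1}\rangle\\&\ge A_kf(x_k)-A_{k-1}f(x_{k-1}).\end{aligned} \tag{12}$$
For the other part, expanding the inner product gives
$$\begin{aligned}\langle A_kb_k-A_{k-1}b_{k-1},y_k\rangle={}&A_k\langle b_k,x_k\rangle-A_{k-1}\langle b_{k-1},x_{k-1}\rangle\\&+\frac{A_kA_{k-1}}{a_k}\langle b_k-b_{k-1},x_k-x_{k-1}\rangle.\end{aligned} \tag{13}$$
The last term is nonnegative. Adding (12) and (13), we obtain
$$\begin{aligned}2(A_kW_k-A_{k-1}W_{k-1})&\le2\langle z_{k-1}-z_k,y_k\rangle\\&=\|z_{k-1}\|^2-\|z_k\|^2+\|y_k-z_k\|^2-\|y_k-z_{k-1}\|^2.\end{aligned}$$
By (11), $\|y_k-z_k\|^2\le R^2/N$. Summing over $k$ gives
$$72\,W_N+\sum_{k=1}^N\|y_k-z_{k-1}\|^2\le2R^2. \tag{14}$$
This proves the first claim.

The map $G_k$ is $1$-strongly monotone. By (7) and (11), $\Delta_k\le\tau_k\|y_k-z_{k-1}\|+s_k$. Hence
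$$\frac{\Delta_k^2}{s_k^2}\le\frac{2N}{R^2}\|y_k-z_{k-1}\|^2+2,$$
and the second claim follows from (14). □

**Remark 2.** With exact steps, the iteration reads
$$x_k+a_kb_k=(1-\tau_k)x_{k-1}+\tau_k\Big(w-\sum_{j\le k}a_j\nabla f(x_j)\Big).$$
It is thus a Halpern-type proximal iteration for $B$, with an anchor that is moved by the Hermitian part. For $B=0$ it has the accelerated proximal form of [5].

Related inertial systems and energies appear in [20,21]. The use of predetermined weights with an amortized inner cost is due to Kovalev and Gasnikov [7]. A squared second-difference estimate for Halpern orbits is used in [10]. What we need here is that (12) and (13) hold with the *same* vector $y_k$.

## 3. Convergence Analysis II

We prove Theorem 1 by induction on $m$, with $p$ fixed. Conditions $(\mathcal A)$ are preserved when the terms and $M$ are multiplied by positive numbers, with $L_i$ scaled accordingly. They are also preserved when constants, positive multiples of the identity, or models are added to $M$.

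For $m=0$, SOLVE means solving one model problem, and $C_0=1$. Let $m\ge1$, and assume that the theorem holds for $m-1$ terms.

First suppose that one term is well approximated by its model. Let $G$ be $1$-strongly monotone and satisfy $(\mathcal A)$, with terms $G_i$ and constants $L_i$. Let $s>0$, and assume that
$$L_js^{p_j-1}\le1\quad\text{for some } j. \tag{15}$$
Put $Q=2^p$ and $\theta=1/(12Q)$. For $\ell\ge0$, define
$$r_\ell=\frac{2^\ell s}{6Q},\qquad \nu_\ell=\frac{Q^{\ell+1}}{\theta},\qquad \varepsilon_\ell=\theta\nu_\ell r_\ell.$$
Since $r_\ell\le2^\ell s$, we have
$$\frac{L_i(2r_\ell)^{p_i}}{\varepsilon_\ell}\le L_is^{p_i-1}\qquad\text{for all } i,\ell. \tag{16}$$

The next procedure uses the extragradient step of Solodov and Svaiter [22].

**Algorithm CORRECT$(G,w,s)$**

- *Step 1:* For $\ell=0,1,\dots$, make the following trial until one succeeds.
  1. Call $G_j$ at $w$. Let $P=G+\nu_\ell(\cdot-w)$. Form $\widehat P$ by replacing $G_j$ with its model $\widehat G_{j,w}$, which joins the known part.
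  2. Run SOLVE$(\widehat P,w,2r_\ell,\varepsilon_\ell)$, which has $m-1$ terms. Abort it if it is about to exceed one of its bounds (6).
  3. The trial succeeds if the run returns $\hat u\in\widehat P(x)$ with $\|\hat u\|\le\varepsilon_\ell$ and $\|x-w\|\le2r_\ell$.
- *Step 2:* Call $G_j$ at $x$. Set
$$u=\hat u+G_j(x)-\widehat G_{j,w}(x)\in P(x),\qquad v=u-\nu_\ell(x-w)\in G(x).$$
- *Step 3:* If $\|v\|\le s$, return $(x,v)$. Otherwise replace $w$ by $w-v/\nu_\ell$ and go to Step 1.

The radius given to SOLVE in a trial may be too small. The abort rule bounds the cost in that case. By construction, any pair that SOLVE returns belongs to the graph of its operator, whether or not the radius is valid.

**Lemma 3.** *Assume (15), and let $\Delta$ be the distance from the initial $w$ to the zero $\bar x$ of $G$. Then CORRECT terminates, without knowing $\Delta$, and calls $G_i$ at most*
$$KC_{m-1}\Big(1+\frac{\Delta^2}{s^2}\Big)\Big(1+(L_is^{p_i-1})^{\kappa_i}\Big) \tag{17}$$
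*times.*

**Proof.** By Lemma 1(i), (15) and (16),
$$\|G_j(x)-\widehat G_{j,w}(x)\|\le\varepsilon_\ell\qquad\text{if } \|x-w\|\le2r_\ell. \tag{18}$$
We use the notation of Lemma 1(ii) for the current $w$.

We claim that trial $\ell$ succeeds whenever $\rho(\nu_\ell)\le r_\ell$. In that case, (18) shows that $\widehat P(J_{\nu_\ell})$ contains an element of norm at most $\varepsilon_\ell$. By (7), the zero of $\widehat P$ lies within $\theta r_\ell$ of $J_{\nu_\ell}$, and hence within $2r_\ell$ of $w$. The induction hypothesis applies, so SOLVE finishes within its bounds and meets its tolerance. Using (7) again gives
$$\|x-w\|\le(1+2\theta)r_\ell\le2r_\ell.$$
This proves the claim. In particular, Step 1 ends at the latest when $r_\ell\ge\|w-\bar x\|$.

Consider a round that succeeds at level $\ell$ and does not return. Put $d=x-w$. By (18), $\|u\|\le2\varepsilon_\ell$. We show that
$$\|d\|>4\theta r_\ell. \tag{19}$$
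If $\ell=0$ and (19) fails, then $\|v\|\le6\varepsilon_0=s$, and the round would return. If $\ell\ge1$, the preceding trial failed, so $\rho(\nu_{\ell-1})>r_\ell/2$. Lemma 1(ii) gives
$$\rho(\nu_\ell)>\frac{r_\ell}{2Q}=6\theta r_\ell.$$
By (7), $\|x-J_{\nu_\ell}\|\le2\theta r_\ell$, and (19) follows.

Thus $\|u\|/\nu_\ell\le\|d\|/2$. Since $\langle v,x-\bar x\rangle\ge0$,
$$\begin{aligned}\Big\|w-\frac v{\nu_\ell}-\bar x\Big\|^2&=\|w-\bar x\|^2-\frac2{\nu_\ell}\langle v,x-\bar x\rangle+\frac{\|u\|^2}{\nu_\ell^2}-\|d\|^2\\&\le\|w-\bar x\|^2-12\,\theta^2\,4^\ell r_0^2.\end{aligned}$$
This round has $\ell+1\le4^\ell$ trials. All rounds that do not return therefore contain at most $\Delta^2/(12\theta^2r_0^2)$ trials in total. The last round starts within distance $\Delta$ of $\bar x$, so it has at most $2+\Delta^2/r_0^2$ trials.

Altogether there are at most $K(1+\Delta^2/s^2)$ trials. Each accounts for at most two calls of $G_j$. By (16) and the abort rule, each makes at most $C_{m-1}(1+(L_is^{p_i-1})^{\kappa_i})$ calls of $G_i$ for $i\ne j$. □

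When (15) fails at the scale $R$, INERTIA produces subproblems for which it holds.

**Lemma 4.** *Let $G$ satisfy $(\mathcal A)$ with constants $L_i$, and let its known part be $1$-strongly monotone. Suppose that its zero $\bar x$ satisfies $\|w-\bar x\|\le R$, and that*
$$h_i:=L_iR^{p_i-1}>1\qquad\text{for every } i.$$
*Then a point $w'$ with $\|w'-\bar x\|\le R/6$ can be found with at most $KC_{m-1}h_i^{\kappa_i}$ calls of $G_i$, simultaneously for all $i$.*

**Proof.** Let $\nabla f$ be the sum of the Hermitian terms, and let $B$ be the rest of $G$. Put $c_p=36(p+1)^{p+1}$, and run INERTIA with
$$N=\Big\lceil c_p\min_jh_j^{\kappa_j}\Big\rceil.$$
Then $N\le2c_ph_i^{\kappa_i}$ for every $i$.

Set $\chi_i=1$ for Hermitian terms and $\chi_i=0$ otherwise. In the subproblem (9), term $i$ has the constant $L_{i,k}=a_k\tau_k^{\chi_i}L_i$. From (8),
$$a_k\le\frac{36(p+1)k^p}{N^{p+1}},\qquad \tau_k\le\frac{p+1}k.$$
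Hence $a_k\tau_k^q\le c_pN^{-1-q}$ for $0\le q\le p$. Taking $q=p_i-1+\chi_i$ gives
$$L_{i,k}s_k^{p_i-1}=h_i\,a_k\tau_k^{q}\,N^{-(p_i-1)/2}\le c_ph_iN^{-(3p_i-1)/2-\chi_i}=c_ph_iN^{-1/\kappa_i}.$$
Since $\kappa_i\le1$, it follows that
$$\big(L_{i,k}s_k^{p_i-1}\big)^{\kappa_i}\le\frac{c_ph_i^{\kappa_i}}{N}. \tag{20}$$
Every term has gained the same factor $N$, whatever its order or type.

For an index $j$ that minimizes $h_j^{\kappa_j}$, the right side of (20) is at most $1$. So (15) holds, and we can solve the $k$-th subproblem by CORRECT, starting from $\tilde x_k$ with tolerance $s_k$. Evaluating $g_k$ takes at most one further call of each term. By (17), (20) and (10), the number of calls of term $i$ is at most
$$N+KC_{m-1}\Big(1+\frac{c_ph_i^{\kappa_i}}N\Big)\sum_{k=1}^N\Big(1+\frac{\Delta_k^2}{s_k^2}\Big)\le N+7KC_{m-1}\big(N+c_ph_i^{\kappa_i}\big).$$
This is of the stated order. By Lemma 2, $w'=x_N$ has the required accuracy. □

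To pass from distances to residuals, we accumulate regularization terms. This device is used for convex functions in [23,24].

**Algorithm SOLVE$(F,w,R,\varepsilon)$**

- *Step 1:* Set $G=(3R/\varepsilon)F+(\cdot-w)$ and $h_i=3L_iR^{p_i}/\varepsilon$.
- *Step 2:* If $\min_ih_i\le1$, set $(x,u)=$ CORRECT$(G,w,R)$. Otherwise compute $w'$ by Lemma 4, and set $(x,u)=$ SOLVE$(G,w',R/6,R)$.
- *Step 3:* Return $x$ and $v=\dfrac{\varepsilon}{3R}\big(u-(x-w)\big)$.

**Proof of Theorem 1.** By Lemma 1(ii), the zero $\bar x$ of $G$ satisfies $\|\bar x-w\|\le R$. The terms of $G$ have constants $3RL_i/\varepsilon$, so the numbers $h_i$ in Step 1 are those of Lemma 4.

In the recursive call, the radius $R/6$ is valid by Lemma 4, and $h_i$ is replaced by
$$h_i'=3\cdot6^{-p_i}h_i\le2^{-p_i}h_i.$$
Since $p_i\kappa_i\ge1/2$, we get $(h_i')^{\kappa_i}\le2^{-1/2}h_i^{\kappa_i}$. The recursion therefore ends, and the costs from Lemma 4 are bounded by a geometric series with sum at most $KC_{m-1}h_i^{\kappa_i}$.

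The final use of CORRECT has $\Delta\le s$, so it costs at most $KC_{m-1}(1+h_i^{\kappa_i})$ calls of $F_i$. This proves (6) with $C_m=KC_{m-1}$.

We check the accuracy backwards along the recursion. Step 2 supplies $u\in G(x)$ with $\|u\|\le R$. By (7), $\|x-\bar x\|\le R$, so $\|x-w\|\le2R$. Therefore $v\in F(x)$ and $\|v\|\le\varepsilon$.

Finally, each model problem belongs to its own trial, in which the last remaining term is replaced by a model. That trial begins with a call. Hence there are no more model problems than calls. □

If the Jacobians are bounded, the linear algebra can be separated in the same way.

**Proposition 1.** *In Theorem 1, let all $p_i=2$, and let bounds $\|F_i'(x)\|\le\beta_i$ on $\mathbb R^n$ be known. There is a variant of SOLVE whose model problems are resolvent evaluations of $M$, and so are explicit when $M=0$. With a constant $C$ depending only on $m$, it satisfies (6) with $C$ in place of $C_m$. The number of products of a stored Jacobian of $F_i$ with a vector is at most*
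$$C\big(1+\sqrt{\beta_iR/\varepsilon}\,\big)\ \text{ if $F_i$ is Hermitian},\qquad C\big(1+\beta_iR/\varepsilon\big)\ \text{ otherwise}.$$

**Proof.** Give term $i$ two labels, $(2,L_i)$ and $(1,\beta_i)$. Each label is an order and a constant for which $(\mathcal A_2)$ holds, and each has its own exponent (4). Charge every evaluation of a term to all the labels that it currently carries. Repeat the induction on the number of labels, with $i$ and $j$ ranging over labels.

Only the replacement in CORRECT changes. If the selected label has order $1$, replace the term by its constant model, which removes all its labels. If it has order $2$, replace the term by its linearization, and keep this as a term with the order-$1$ label only. The linearization is monotone, obeys the same Lipschitz bound, and is Hermitian if the term was. Evaluating it costs one matrix–vector product.

In either case fewer labels remain, and the trial adds at most two evaluations of the replaced term. Lemmas 3 and 4 and the proof of Theorem 1 therefore hold for each label. Every call is charged to an order-$2$ label, and every product to an order-$1$ label. When no labels remain, all the models in (5) are constant. □

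## 4. Special Cases and Examples

We first return to the quantities used in [3,4].

**Corollary 1.** *Let $F=F_1+F_2$ satisfy $(\mathcal A)$ with $M=0$, $p_1=p_2=2$ and $F_1$ Hermitian. Suppose that the Hermitian part of $F'(x)$ is at least $\gamma^{-1}I$ on $\mathbb R^n$ and that $\|F(x_0)\|\le\delta$, with $\gamma$ and $\delta$ known. Given $\eta\in(0,1)$, let $r\ge0$ be the least integer with*
$$2^{-r}\delta\gamma^2(L_1+L_2)\le\frac{1-\eta}4.$$
*Then a point from which NHSS converges with forcing term $\eta$ can be computed with*
$$O\big(r+(\delta\gamma^2L_1)^{2/7}\big)\ \text{ calls of } F_1\qquad\text{and}\qquad O\big(r+(\delta\gamma^2L_2)^{2/5}\big)\ \text{ calls of } F_2.$$
*The constants are absolute. At most one positive definite linear system is solved, inexactly, per call.*

**Proof.** For $j=0,\dots,r-1$, apply Theorem 1 at the current point with $R=2^{-j}\gamma\delta$ and $\varepsilon=2^{-j-1}\delta$. These radii are valid by (7). Summing (6) gives the counts.

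Put $L=L_1+L_2$. The final point satisfies $\gamma^2L\|F(x)\|\le(1-\eta)/4$. A step $d$ satisfying (2) has $\|d\|\le2\gamma\|F(x)\|$. Hence
$$\|F(x+d)\|\le\big(\eta+2\gamma^2L\|F(x)\|\big)\|F(x)\|\le\frac{1+\eta}2\|F(x)\|.$$
Induction and (7) give convergence. □

For fixed $\eta$, a preliminary phase of $O(N)$ linear systems thus covers all such problems with
$$\delta\gamma^2L_1\le N^{7/2}\qquad\text{and}\qquad\delta\gamma^2L_2\le N^{5/2}.$$

Next we show that each count in (6) is optimal. The exponents and the use of chain functions are known [6,9]. We include a proof for our residual criterion on the whole space.

**Proposition 2.** *Fix an order $p\ge1$ and a type of term, with exponent $\kappa$ given by (4). There is $c=c(p)>0$ with the following property. Let $T=\lfloor c(LR^p/\varepsilon)^\kappa\rfloor\ge1$ and $n\ge2T$. For every deterministic method making fewer than $T$ calls, there is a single term $F$ of that order and type, with constant $L$ and a zero within distance $R$ of the starting point, for which the output satisfies $\|F(x)\|>\varepsilon$.*

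Taking $M$ and the other terms to be zero gives the lower bound for each term of (3).

**Proof.** Let the starting point be $0$. Choose a smooth convex function $\phi$ with $\phi(t)=0$ for $t\le1$ and $\phi(t)=t-2$ for $t\ge3$. Then
$$0\le\phi'\le1,\qquad \max\{t-2,0\}\le\phi(t)\le\max\{t,0\}.$$
For orthonormal $e_1,\dots,e_T$, put $t_i=\langle e_i,x\rangle$, $t_0=3T$ and $e_0=0$. Define
$$F^{\rm g}(x)=x-\sum_{i=1}^T\phi(t_{i-1})e_i,\qquad F^{\rm h}(x)=\sum_{i=1}^T\phi(t_{i-1}-t_i)(e_{i-1}-e_i).$$

The first map is the identity minus a nonexpansive map, so it is monotone. The second is the gradient of a convex function. Their zeros include the points in the span of the $e_i$ given by $t_i=\phi(t_{i-1})$ and by $t_i=3T$, respectively. These points have norm at most $3T^{3/2}$. Separating even and odd indices writes each sum as two block-diagonal maps, so $\|D^pF\|\le K$ independently of $T$.

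Suppose that $t_T=0$. Then
$$\Big\langle F^{\rm g}(x),\sum_ie_i\Big\rangle\le\sum_i(t_i-t_{i-1}+2)=-T,$$
so $\|F^{\rm g}(x)\|\ge T^{1/2}$. Also $t_{i-1}-t_i\ge3$ for some $i$, and for that index
$$\langle F^{\rm h}(x),e_i+\dots+e_T\rangle=-\phi(t_{i-1}-t_i)\le-1.$$
So $\|F^{\rm h}(x)\|\ge T^{-1/2}$.

Add dummy calls if necessary, and regard the output as the $T$-th point named by the method. When the $k$-th point is named, choose $e_k$ orthogonal to the first $k$ points and to $e_1,\dots,e_{k-1}$. Near that point, all summands with $i>k$ will vanish. The answer to the call therefore depends only on $e_1,\dots,e_k$, and the construction is consistent. The output has $t_T=0$.

Finally, replace $F$ by $(L\lambda^p/K)F(\cdot/\lambda)$, where $\lambda=R/(3T^{3/2})$. The residual at the output is then at least $LR^pT^{-1/\kappa}/(3^pK)$. This exceeds $\varepsilon$ for small $c$. □

The following example shows why each term must be monotone.

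**Example 1.** We construct a convex gradient $F_1$ and a map $F_2$ such that $F_1+F_2$ is monotone, but $F_1$ requires the non-Hermitian number of calls. Keep the preceding notation, now with $t_0=15T$. Put
$$\psi(a,b)=\phi\big(\tfrac12(a-2b)^2+\phi(b)\big),$$
$$F_1=\nabla\sum_{i=1}^T\psi(t_{i-1},t_i),\qquad F_2=\sum_{i=1}^T\phi(t_i-4)(2e_{i-1}-3e_i).$$
The function $\psi$ is convex. Its derivatives of each order at least two are bounded, because $|a-2b|\le\sqrt6$ wherever the argument of the outer $\phi$ is at most $3$. Hence $\|D^pF_1\|$ and $\|D^pF_2\|$ are at most $K$.

*Monotonicity.* Let
$$\Gamma(a,b)=\nabla\psi(a,b)+\phi(b-4)(2,-3).$$
For $b\le5$, its Jacobian is $\nabla^2\psi$. For $b\ge5$, we have $\psi=\frac12(a-2b)^2+b-4$, and the quadratic form of $\Gamma'$ at $(\xi,\zeta)$ is
$$\big(1-\phi'(b-4)\big)(\xi-2\zeta)^2+\phi'(b-4)(\xi-\zeta)^2\ge0.$$
Thus $\Gamma$ is monotone, and so is
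$$F=F_1+F_2=\sum_i\big(\Gamma_1(t_{i-1},t_i)e_{i-1}+\Gamma_2(t_{i-1},t_i)e_i\big).$$

*A zero.* For $b\ge7$, we have $\Gamma(a,b)=(a-12,\ b-2a+19)$. Therefore $F$ vanishes when $t_i=15T-\frac72i$ for $i<T$ and $t_T=23T-12$. This gives a zero of norm at most $23T^{3/2}$.

*The residual.* Apply monotonicity to $(a,b)$ and $(\lambda,\lambda)$, divide by $\lambda$, and let $\lambda\to\infty$. This gives
$$\Gamma_1(a,b)+\Gamma_2(a,b)\le7-a+b.$$
Moreover, $\Gamma_1(a,b)\ge0$ for $a\ge12$. Indeed, it is a nonnegative multiple of $a-2b$ if $b\le5$, and it is at least $a-12$ if $b\ge5$. If $t_T=0$, it follows that
$$\Big\langle F(x),\sum_ie_i\Big\rangle\le7T-t_0=-8T,$$
and hence $\|F(x)\|\ge8\sqrt T$.

*The calls.* The $i$-th summand of $F_2$ vanishes near any point with $t_i=0$, so a call of $F_2$ reveals no new vector $e_i$. Choose one new vector at each call of $F_1$, and choose the remaining ones after the output. Take each orthogonal to the earlier vectors and to all points named so far. If $F_1$ is called fewer than $T$ times, the output has $t_T=0$.

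Now rescale as in Proposition 2, with $L_1=L_2=L$ and $p_1=p_2=p$. A deterministic method with any dimension-independent budget for $F_2$ needs, in high dimension, at least of order $(LR^p/\varepsilon)^{2/(3p-1)}$ calls of $F_1$. Theorem 1 is therefore false if monotonicity of $F_2$ is replaced by monotonicity of the sum.

**Example 2.** Consider
$$\min_{x\in X}\max_{y\in Y}\ f(x)+\Phi(x,y)-g(y).$$
Let $X,Y$ be closed and convex, $f,g$ convex, and $\Phi$ convex–concave. Assume that the three functions are defined on the whole space and have Lipschitz Hessians with constants $L_f,L_g,L_\Phi$. Assume also that a saddle point lies within distance $R$ of the starting point.

Take the normal cone of $X\times Y$ as $M$. The terms $(\nabla f,0)$ and $(0,\nabla g)$ are Hermitian, and $(\nabla_x\Phi,-\nabla_y\Phi)$ is monotone. Theorem 1 gives residual $\varepsilon$ with
$$O\big(1+(L_fR^2/\varepsilon)^{2/7}\big),\qquad O\big(1+(L_gR^2/\varepsilon)^{2/7}\big),\qquad O\big(1+(L_\Phi R^2/\varepsilon)^{2/5}\big)$$
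calls, respectively. The counts for $f$ and $g$ are those of convex minimization, however large $L_\Phi$ is.

**Example 3.** The convection–diffusion test problem of [3,4] on an $N\times N$ grid is
$$\bar Au+h^2e^u=0,\qquad h=1/(N+1).$$
The Hermitian part of $\bar A$ is the five-point Laplacian, with least eigenvalue $\mu=8\sin^2(\pi h/2)$. By (7), the solution has norm at most $\varrho=h^2N/\mu$.

Replace $e^t$ by its tangent line at $\varrho$ for $t>\varrho$. This leaves the solution unchanged, and the reaction term becomes Hermitian with $p_1=2$ and $L_1=h^2e^{\varrho}$. Take $M=\bar A$ and $R=\|w\|+\varrho$. From any starting vector $w$, Theorem 1 reaches residual $\varepsilon$ for this modified system with
$$O\big(1+(h^2e^{\varrho}R^2/\varepsilon)^{2/7}\big)$$
linear systems. The bound does not depend on the convection coefficient.

## 5. Conclusions

For a sum of a fixed number of globally smooth monotone terms that can be evaluated separately, we have shown the following.

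(a) One method calls every term only as often as that term would require alone, up to a constant factor. The exponent is $2/(3p_i+1)$ for a Hermitian term and $2/(3p_i-1)$ otherwise. These counts are optimal for deterministic methods in high dimension, and monotonicity of the individual terms cannot be replaced by monotonicity of the sum.

(b) For equations with Lipschitz Jacobians, the method needs only inexact solutions of positive definite linear systems. Under uniform positive definiteness, it reaches the convergence domain of NHSS from any starting point, at the cost given in Corollary 1.

The constant in Theorem 1 grows exponentially with the number of terms and has not been optimized. The method uses the Lipschitz constants and a distance bound as input. For $p_i\ge3$ or nonlinear $M$, the theorem does not bound the arithmetic cost of a model problem. We have not tested the method numerically.
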